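\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE\bf A Distance Law for Distributionally Robust Cascading Risk in Linear Multi-Agent Rendezvous with State-Dependent Weight Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that negotiate a rendezvous under noise and delay rarely know their link weights exactly. For small constant weight errors, the risk of failure is governed by effective resistance. We show that a different law holds when each weight may vary, within a relative tolerance $\alpha$, in response to the states. Such variations rectify the noise into a bias that accumulates with graph distance. Consider any connected graph, delay $\tau>0$ and noise level $b$, and all stabilizing linear time-invariant controllers that use relative measurements. The least worst-case mean absolute deviation of an agent is $2\alpha b\sqrt{\tau/\pi}$ times its mean hop distance to the team, up to a factor $(1-\alpha^2)^{-1}$ and an additive term $b\sqrt{2\tau/\pi}$. Conditioning on a fixed number of failures at a fixed threshold changes the deviation only by constant factors. For $\alpha\le1/2$ and $n$ agents with at most $\Delta\ge3$ neighbors each, the optimum over all graphs is of order $b\sqrt\tau(1+\alpha\log n/\log\Delta)$, and a consensus network attains it. For small fixed $\alpha>0$, the deviation of stable consensus on a $\nu$-dimensional torus grows as $n^{1/\nu}$ in every dimension. We also exhibit networks that are nearly optimal for the nominal model and whose worst-case deviation grows at least as a power of $n$ for every $\alpha>0$.
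\end{abstract}

\section{Introduction}

Vehicle formations, sensor networks and robot teams coordinate by measuring their differences from a few neighbors \cite{OM}. Noise and delay prevent exact agreement, and a large deviation of one agent raises the risk for others. A designer needs to know how this risk depends on the network, and whether it stays bounded as the network grows.

For known weights the answer is well developed. The steady state is Gaussian, with a covariance comparable to the pseudoinverse of the Laplacian \cite{SGM}. Fluctuations therefore stay bounded on lattices of dimension three or more \cite{BJMP}, and sparse expanders perform almost as well as complete graphs \cite{YAS}. Pandey and Motee \cite{PM} introduced a distributionally robust (DR) cascading risk to account for uncertain parameters. Their ambiguity sets consist of centered Gaussian laws with nearly nominal covariance. They leave open arbitrary variations of the weights under delay, and failures of several agents.

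We keep their bound on each weight, but let the weight move within that bound in any causal way. This includes gains that depend on range, and sensors that respond slightly differently to positive and negative differences. Suppose that a link reports $X+\alpha|X|$ when the true difference is $X$. Its relative error is only $\alpha$. However, the noise of the last $\tau$ time units cannot have been corrected yet, so $\E|X|$ is bounded below whatever the controller does. The link thus reports a persistent offset, and such offsets add up along paths.

\subsection*{Our Contributions}
\begin{itemize}
\item On every connected graph, we determine the least worst-case deviation over all stabilizing linear time-invariant controllers, up to an additive constant and a factor $(1-\alpha^2)^{-1}$. It is proportional to mean hop distance (Theorem~\ref{thm:limit}).
\item For $\alpha\le1/2$, we solve the design problem under a degree budget up to absolute constants, and show that the ordinary consensus protocol attains the optimum (Theorem~\ref{thm:design}). Bounded risk at fixed $\alpha>0$ requires a degree that is polynomial in $n$.
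\item We characterize the families of stable consensus networks whose risk is bounded for some $\alpha>0$ (Corollary~\ref{cor:iff}). For small delay and $\alpha\le1/2$, we prove an upper bound for every network (Theorem~\ref{thm:upper}).
\item For small $\alpha$, we find the order of the risk on tori at all delays below the lattice stability limit (Theorem~\ref{thm:torus}). On expanders, the tolerable uncertainty is at least inverse polylogarithmic in $n$ when delay times weighted degree is at most $1/2$. Above $1/2$ it can be polynomially small (Theorem~\ref{thm:half}).
\end{itemize}

\subsection*{Relation to Prior Work}
The model and the risk measure come from \cite{PM}. Liu et al.\ \cite{LPSM} treat several failures and best-achievable risk for known, constant weights. They list distributional robustness and switching as future directions. Markov switching \cite{CSL} and multiplicative noise \cite{ABMS} have been studied for weights that do not respond to the state, in which case no bias arises. Zelazo and B\"urger \cite{ZB} relate robust stability to effective resistance.

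Several ideas used here are classical. Diameter lower bounds are known in clock synchronization, where the uncertainty is additive \cite{HMM,BW}. We apply their shifting argument to the mean of the state, after showing that multiplicative uncertainty can imitate an additive offset. Noise rectification is familiar from ratchet models \cite{Rei}. We also use predictor feedback \cite{MO}, the small-gain argument, Nash's entropy method \cite{Nash}, and power weights for singular integrals \cite{Stein}. Our flow length is a dynamic version of the $\ell_1$ norm of an electrical flow \cite{KM,SRS,GNS}. The constant $1/2$ is the string-stability threshold of car-following models \cite{CHM}.

\section{Preliminaries and Notation}

The standard basis vectors are $\bm e_j$, and $M_n=I-\frac1n\bm1\bm1^\top$. The letters $C$ and $c_1$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $A\asymp B$ if $c_1B\le A\le CB$.

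\emph{Spectral Graph Theory:} Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple, connected, undirected graph with $n\ge2$ nodes. Orient each edge $e=(k,l)$ and put $\nabla_ev=v_k-v_l$. Positive weights $W=\operatorname{diag}(\omega_e)$ define the Laplacian $L=\nabla^\top W\nabla$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $L^\dagger$. The largest weighted degree is $d=\max_kL_{kk}$, so $\lambda_n\le2d$. The mean hop distance of node $j$ is
\[
r_j=\frac1n\sum_k\dist(j,k).
\]
By the triangle inequality, $\frac12\diam\mathcal G\le\max_jr_j\le\diam\mathcal G$.

\emph{Probability Theory:} The process $w_t$ is a standard $n$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. All signals vanish at negative times. We write $\operatorname{erfc}=1-\operatorname{erf}$.

\section{Problem Formulation}

The agents' beliefs about the rendezvous time evolve as
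\[
\mathrm dx_t=u_t\,\mathrm dt+b\,\mathrm dw_t,\qquad x_0=0,\quad b>0.
\]
The observables are $y_t=M_nx_t$. At time $t$, link $e$ produces the measurement
\[
m_e(t)=(1+\xi_e(t))\nabla_ex_t,
\]
which becomes available after a delay $\tau>0$.

\begin{definition}[Ambiguity Set]
Let $0\le\alpha<1$. A fluctuation $\xi$ is \emph{admissible} if it is progressively measurable and $|\xi_e(t)|\le\alpha$ for all $e$ and $t$. The ambiguity set at time $t$ consists of the laws of $y_t$ under all admissible $\xi$.
\end{definition}

\begin{definition}[Linear Controller]
A \emph{linear controller} has the form
\[
u_t=-\int_{[0,\infty)}K(\mathrm ds)\,m_{t-\tau-s},
\]
where $K$ is an $n\times|\mathcal E|$ matrix of locally finite signed measures. It is \emph{stabilizing} if $M_nx_t\to0$ for every $x_0$ when $b=0$ and $\xi=0$.
\end{definition}

This class allows centralized controllers with arbitrary memory. The \emph{consensus network} is the case $u_t=-\nabla^\top Wm_{t-\tau}$, that is,
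\begin{equation}\label{eq:net}
\mathrm dx_t=-L_{t-\tau}x_{t-\tau}\,\mathrm dt+b\,\mathrm dw_t,
\end{equation}
where $L_t$ is the Laplacian with weights $(1+\xi_e(t))\omega_e$.

\begin{assumption}\label{as:stable}
Every consensus network considered satisfies $\lambda_n\tau<\pi/2$, so that it is stabilizing \cite{OM}.
\end{assumption}

The state up to time $t$ depends on $\xi$ only up to time $t-\tau$. Solutions can therefore be built on successive intervals of length $\tau$, even when $\xi(t)$ is specified in terms of $x_t$ and its law. Their moments are bounded on bounded time intervals.

\begin{definition}[DR Deviation and DR Cascading Risk]
The \emph{DR deviation} of agent $j$ is
\[
\D_j=\limsup_{t\to\infty}\,\sup_\xi\E|y_j(t)|,\qquad \D=\max_j\D_j .
\]
Given a tolerance $c\ge0$, a failure threshold $\bar\delta\ge c$ and a set $\mathcal I\subsetneq\mathcal V$ of failed agents, let $A_t=\{|y_i(t)|>\bar\delta\text{ for all }i\in\mathcal I\}$. The \emph{DR cascading risk} is
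\[
\mathcal R^j_{\mathcal I}=\Big(\limsup_{t\to\infty}\,\sup_\xi\E\big[|y_j(t)|\,\big|\,A_t\big]-c\Big)_+ .
\]
\end{definition}

For one failed agent, this is the risk of \cite{PM} evaluated over our ambiguity set.

\textbf{Problem Statement:} Determine how $\mathcal R^j_{\mathcal I}$ depends on the network, and how small it can be made by choosing the controller and the graph.

Section~\ref{sec:pre} reduces the problem to $\D_j$. Section~\ref{sec:risk} treats general consensus networks, and Section~\ref{sec:limits} gives the fundamental limits. Sections~\ref{sec:special} and~\ref{sec:cases} examine particular topologies. Proofs are in the Appendix.

\section{Preliminary Results}\label{sec:pre}

\subsection{Nominal Statistics of Observables}
Let $h(s,\lambda)$ solve $\partial_sh(s,\lambda)=-\lambda h(s-\tau,\lambda)$, with $h(0,\lambda)=1$ and $h=0$ for $s<0$. It is a polynomial in $\lambda$ of degree at most $s/\tau$. Put $\Phi(s)=h(s,L)$. For $\xi=0$, the observables of \eqref{eq:net} are
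\[
\phi_t=b\int_0^t\Phi(t-s)M_n\,\mathrm dw_s .
\]

\begin{lemma}\label{lem:nom}
(a) The covariance of $\phi_t$ increases to $\Sigma=\frac{b^2}2L^\dagger\cos(\tau L)(I-\sin(\tau L))^{-1}$.

(b) If $0<\lambda\tau\le\theta_0<\pi/2$, then $\int_0^\infty h(s,\lambda)\,\mathrm ds=1/\lambda$ and $|h(s,\lambda)|\le C\ee^{-c_1\lambda s}$, with constants depending only on $\theta_0$. If $\lambda\tau\le1/\ee$, then $h\ge0$.
\end{lemma}

We write $\sigma_j^2=\Sigma_{jj}$, $\sigma=\max_j\sigma_j$ and $\varsigma^2=\max_e(\nabla\Sigma\nabla^\top)_{ee}$.

\begin{remark}\label{rem:const}
Suppose that $\xi$ is constant, $\alpha\le1/2$ and $(1+\alpha)\lambda_n\tau\le\theta_0<\pi/2$. The perturbed Laplacian lies between $(1-\alpha)L$ and $(1+\alpha)L$. By Lemma~\ref{lem:nom}(a), the steady-state value of $\E|y_j|$ is then of order $b(L^\dagger_{jj})^{1/2}$, with constants depending only on $\theta_0$. This is the resistance law with which we compare our results.
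\end{remark}

\subsection{Cascades with Several Failed Agents}
The scale of our bounds is
\[
\kappa=2b\sqrt{\tau/\pi}.
\]

\begin{lemma}\label{lem:fresh}
For every linear controller, admissible $\xi$ and $t\ge\tau$, we have $y_t=\hat y_t+\zeta_t$, where $\hat y_t$ is $\mathcal F_{t-\tau}$-measurable and $\zeta_t=bM_n(w_t-w_{t-\tau})$. Consequently $\E|\nabla_ey_t|\ge\kappa$ and $\E|y_j(t)|\ge\kappa/2$.
\end{lemma}

\begin{lemma}\label{lem:cond}
Let $p=\operatorname{erfc}\big(\bar\delta/(b\sqrt\tau)\big)^{|\mathcal I|}$. For every graph and every linear controller,
\[
\Big(\frac{p^2}8\D_j-c\Big)_+\le\mathcal R^j_{\mathcal I}\le\Big(\frac1p\D_j-c\Big)_+ .
\]
\end{lemma}

The number $p$ does not depend on the graph, its size or the controller. For a fixed threshold and a fixed number of failures, every growth rate of $\D_j$ is therefore also the growth rate of the cascading risk. We state the remaining results for $\D_j$.

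\section{Distributionally Robust Risk of Cascading Failures}\label{sec:risk}

This section concerns the consensus network \eqref{eq:net}. If agent $j$ is displaced by one unit, the nominal network responds with the edge flows $J^j(s)=W\nabla\Phi(s)\bm e_j$.

\begin{definition}[Flow Length]
The \emph{flow length} of agent $j$ is $\ell_j=\int_0^\infty\|J^j(s)\|_1\,\mathrm ds$, and $\ell=\max_j\ell_j$.
\end{definition}

The net flow $\bar J^j=\int_0^\infty J^j(s)\,\mathrm ds=W\nabla L^\dagger\bm e_j$ is the unit electrical current from $j$ to the uniform distribution. Pairing it with the gradient of $-\dist(j,\cdot)$ gives $r_j$. Hence
\begin{equation}\label{eq:ell}
\ell_j\ge\|\bar J^j\|_1\ge r_j\ge\tfrac12 .
\end{equation}

\begin{theorem}\label{thm:flow}
Every consensus network has the following properties.
\begin{enumerate}
\item[(i)] $\D_j\ge\max\{\sqrt{2/\pi}\,\sigma_j,\ \alpha\kappa\ell_j\}$.
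\item[(ii)] If $2\alpha\ell<1$, then $\D\le\sqrt{2/\pi}\,\sigma/(1-2\alpha\ell)$.
\item[(iii)] The rule $\xi_e(t)=-\alpha\sgn(\bar J^j_e)\sgn(\nabla_ex_t)$ gives $\limsup_{t\to\infty}\max_k\E|y_k(t)|\ge\alpha\kappa r_j$.
\end{enumerate}
\end{theorem}

Part (iii) shows that growth with distance needs no elaborate adversary. Each link has two fixed gains, and uses one or the other according to which endpoint is ahead.

Define the \emph{tolerable uncertainty} $\alpha^*$ as the supremum of all $\alpha$ for which $\D$ is at most twice its nominal value $\sqrt{2/\pi}\,\sigma$.

\begin{corollary}\label{cor:iff}
Every consensus network satisfies
\[
\frac1{4\ell}\le\alpha^*\le\frac{\sqrt2\,\sigma}{b\sqrt\tau}\cdot\frac1\ell .
\]
A family of consensus networks with common $b$ and $\tau$ has uniformly bounded $\D$ for some $\alpha>0$ if and only if both $\sigma$ and $\ell$ are uniformly bounded.
\end{corollary}

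For fixed $\alpha$, the condition in Theorem~\ref{thm:flow}(ii) fails in large sparse networks. The next bound has no restriction on size.

\begin{theorem}\label{thm:upper}
If $d\tau\le1/(2\ee)$ and $\alpha\le1/2$, then
\[
\D_j\le\sqrt{2/\pi}\,\sigma_j+C\alpha\varsigma\sqrt{d/\lambda_2}\,(\log n)^{3/2}.
\]
\end{theorem}

\section{Fundamental Limits}\label{sec:limits}

\subsection{Limit on a Given Graph}
One might hope to remove the bias by integral action, filtering or central coordination. Our main result shows that no linear controller can do so.

\begin{theorem}[Distance Law]\label{thm:limit}
For every connected graph, every agent $j$, and all $\tau>0$ and $0\le\alpha<1$,
\begin{equation}\label{eq:law}
\kappa\max\Big\{\frac12,\ \alpha r_j\Big\}\ \le\ \inf_K\D_j\ \le\ \kappa\Big(\frac1{\sqrt2}+\frac{\alpha r_j}{1-\alpha^2}\Big),
\end{equation}
where $K$ ranges over the stabilizing linear controllers. For $\alpha\le1/2$,
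\[
\inf_K\D\asymp b\sqrt\tau\,(1+\alpha\diam\mathcal G).
\]
\end{theorem}

For $\alpha=0$, the optimum has the same order on all graphs. For any $\alpha>0$, it is unbounded on every family of growing diameter. The controller that gives the upper bound is centralized.

\subsection{Network Induced Fundamental Limit}
When the graph is also a design variable, the consensus protocol suffices.

\begin{theorem}\label{thm:design}
Let $n\ge2$, $\Delta\ge3$ and $\alpha\le1/2$, and put
\[
\D^*=b\sqrt\tau\Big(1+\alpha\frac{\log n}{\log\Delta}\Big).
\]
On every $n$-node graph with at most $\Delta$ neighbors per node, every stabilizing linear controller has $\D_j\ge c_1\D^*$ for all $j$. Some consensus network on such a graph has $\D\le C\D^*$.
\end{theorem}

Thus, at fixed $\alpha\in(0,1/2]$, the risk can be kept bounded as $n\to\infty$ exactly when $\Delta\ge n^\epsilon$ for some $\epsilon>0$. For constant weights, three neighbors are enough.

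\section{Special Graph Topologies}\label{sec:special}

On symmetric networks with fixed $d\tau$, the second term in Theorem~\ref{thm:upper} is sharp up to its logarithmic factor.

\begin{corollary}\label{cor:sym}
Consider a regular, edge-transitive graph with equal weights. If $d\tau\le1/(2\ee)$ and $\alpha\le1/2$, then
\[
\sqrt{\frac{2d\tau}\pi}\,\frac{\alpha b}{\sqrt{\lambda_2}}\ \le\ \D\ \le\ \sqrt{\frac2\pi}\,\sigma+C(\log n)^{3/2}\frac{\alpha b}{\sqrt{\lambda_2}} .
\]
\end{corollary}

For tori and small $\alpha$, we remove both the logarithm and the small-delay condition.

\begin{theorem}\label{thm:torus}
Consider the nearest-neighbor torus $\mathbb Z_N^\nu$, $N\ge3$, with equal weights $\omega$ and $4\nu\omega\tau<\pi/2$. There is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$,
\[
\Big|\D-\sqrt{2/\pi}\,\alpha\varsigma\ell\Big|\le\sqrt{2/\pi}\,\sigma+C\alpha^2\kappa N .
\]
Moreover $\varsigma\asymp\kappa$, $\ell\asymp N$ and $\D\asymp\sigma+\alpha\kappa N$. All constants, including $\alpha_0$, depend only on $\nu$ and $\omega\tau$.
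\end{theorem}

On expanders, the delay has a threshold well inside the stability region.

\begin{theorem}\label{thm:half}
(i) Every consensus network with $d\tau\le1/2$ has $\ell\le C\big(\log n/(\lambda_2\tau)\big)^{3/2}$.

(ii) Let $\theta>1/2$ and $0<\epsilon<1$ satisfy $(1+\epsilon)\theta<\pi/2$. There are arbitrarily large regular networks of a fixed degree, with equal weights and $d\tau=\theta$, such that
\[
(1-\epsilon)d\le\lambda_2\le\lambda_n\le(1+\epsilon)d\qquad\text{and}\qquad\ell_j\ge c_1n^\beta\quad\text{for all }j .
\]
The degree and the constants $c_1,\beta>0$ depend only on $\theta$ and $\epsilon$.
\end{theorem}

By Corollary~\ref{cor:iff}, networks with $\lambda_2\tau$ bounded below have $\alpha^*$ of order at least $(\log n)^{-3/2}$ in case (i). In case (ii), $\alpha^*=O(n^{-\beta})$, and $\D_j\ge c_1\alpha\kappa n^\beta$ for every $\alpha$.

\section{Case Studies}\label{sec:cases}

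\subsection{Constant and Fluctuating Weights}
The table lists the growth of $\D$ with $n$, for fixed $b$ and $\tau$ and a sufficiently small fixed $\alpha>0$. It follows from Remark~\ref{rem:const}, the estimates of $L^\dagger_{jj}$ in \cite{BJMP}, and the theorems above. For the complete graph, $\ell=d\int_0^\infty|h(s,\lambda_n)|\,\mathrm ds$ is bounded, so Theorem~\ref{thm:flow}(ii) applies.

\begin{center}
\begin{tabular}{lcc}
\toprule
Consensus network & Constant weights & Fluctuating weights\\
\midrule
Cycle & $n^{1/2}$ & $n$\\
Torus, $\nu=2$ & $(\log n)^{1/2}$ & $n^{1/2}$\\
Torus, $\nu\ge3$ & $1$ & $n^{1/\nu}$\\
Best network of bounded degree $\Delta\ge3$ & $1$ & $\log n$\\
Networks of Theorem~\ref{thm:half}(ii) & $1$ & at least $n^\beta$\\
Complete graph, $\lambda_n\tau$ fixed & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

For the values $b=4$, $\tau=0.05$ and $\alpha=0.05$ used in \cite{PM}, \eqref{eq:law} gives $0.0504\,r_j\le\inf_K\D_j\le0.72+0.0506\,r_j$. The distance term is modest in small teams and dominates once $r_j$ is large compared with $1/\alpha$.

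\subsection{Impact of Nominal Tuning on DR Risk}
The nominal variance of a mode is smallest when $\lambda\tau=\cos(\lambda\tau)\approx0.739$ \cite{SGM,PM}. Take this value for $\theta$ in Theorem~\ref{thm:half}(ii). For small $\epsilon$, the nominal variances are within an arbitrarily small relative error of the optimum over all consensus networks. Yet the DR risk grows at least as a power of $n$. Lowering the gains of the same networks to $d\tau=1/(2\ee)$ costs a constant factor nominally. By Theorem~\ref{thm:upper}, it reduces the DR risk to $O((\log n)^{3/2})$ for all $\alpha\le1/2$.

\section{Conclusion}

When weight errors can depend on the state, the best risk that linear feedback can guarantee is governed by graph distance. Covariance bounds alone cannot detect this, because the lower bounds come from the mean of the observables.

Three questions remain open here. A relative error preserves the sign of a measurement, so nonlinear controllers may do better than Theorem~\ref{thm:limit}. For general consensus networks, we have not determined the order of the risk at fixed $\alpha$. Finally, the constants in Lemma~\ref{lem:cond} deteriorate if the threshold or the number of failed agents grows with $n$.

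\appendix

\begin{proof}[Proof of Lemma~\ref{lem:nom}]
The covariance is $b^2\int_0^t\Phi(s)^2M_n\,\mathrm ds$, and its limit is computed in \cite{SGM}.

It is classical that $h$ decays exponentially for $0<\lambda\tau<\pi/2$ and is nonnegative for $\lambda\tau\le1/\ee$ \cite{OM,GL}. Integrating its equation gives $\int h=1/\lambda$. If $\lambda\tau\le1/\ee$, then $h$ is nonincreasing on $[0,\infty)$. Hence $\partial_sh\le-\lambda h$ for $s>\tau$, and $h\le\ee^{-\lambda(s-\tau)}$.

For the remaining values, rescale to $\tau=1$. For each $\lambda$, the solution operator at some time is a strict contraction, and this persists for nearby $\lambda$. The decay is therefore uniform on the compact interval $[1/\ee,\theta_0]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
The vector $\hat y_t=y_{t-\tau}+M_n\int_{t-\tau}^tu_s\,\mathrm ds$ is $\mathcal F_{t-\tau}$-measurable. A symmetric random variable $Z$ satisfies $\E|a+Z|\ge\E|Z|$ for every constant $a$. Apply this conditionally to $\nabla_e\zeta_t$, which has variance $2b^2\tau$, and to $\zeta_j(t)$, which has variance at least $b^2\tau/2$.
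\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $t\ge\tau$. Given any $k\le n-2$ other coordinates, a coordinate of $\zeta_t$ is Gaussian with variance $b^2\tau(1-\frac1{n-k})\ge b^2\tau/2$. Revealing the coordinates in $\mathcal I$ one at a time gives $\mathbb P(A_t\mid\mathcal F_{t-\tau})\ge p$. The upper bound follows.

For the lower bound, let $X\sim\mathcal N(a,s^2)$ and $\epsilon\le1/4$. We claim that
\[
\mathbb P(|X|\le\epsilon\E|X|)\le2\epsilon .
\]
Indeed, $\E|X|\le2\max\{|a|,s\}$. If $|a|\le s$, the probability is at most $4\epsilon/\sqrt{2\pi}$. If $v=|a|/s>1$, it is at most $4\epsilon v\ee^{-v^2/8}/\sqrt{2\pi}\le8\epsilon/\sqrt{2\pi\ee}<2\epsilon$.

Taking $\epsilon=p/4$ gives $\E[|X|\bm1_A]\ge\frac{p^2}8\E|X|$ whenever $\mathbb P(A)\ge p$. Apply this to $y_j(t)$ conditionally on $\mathcal F_{t-\tau}$, take expectations, and use $\mathbb P(A_t)\le1$.
\end{proof}

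\begin{proof}[Proof of Theorem~\ref{thm:flow} and Corollary~\ref{cor:iff}]
Put $z=y-\phi$ and $\Xi_t=\operatorname{diag}(\xi_e(t))$. Then $\dot z_t=-Lz_{t-\tau}-\nabla^\top W(\Xi\nabla y)_{t-\tau}$. Variation of constants gives
\begin{equation}\label{eq:duh}
z_T=-\int_0^\infty\Phi(s)\nabla^\top W(\Xi\nabla y)_{T-\tau-s}\,\mathrm ds,\qquad
z_j(T)=-\int_0^\infty\big\langle J^j(s),(\Xi\nabla y)_{T-\tau-s}\big\rangle\,\mathrm ds .
\end{equation}

(i) The choice $\xi=0$ gives the first bound. For the second, fix $T$ and take
\[
\xi_e(t)=-\alpha\sgn\big(J^j_e(T-\tau-t)\big)\sgn(\nabla_ey_t).
\]
By \eqref{eq:duh} and Lemma~\ref{lem:fresh}, $\E y_j(T)\ge\alpha\kappa\int_0^{T-2\tau}\|J^j(s)\|_1\,\mathrm ds$. Let $T\to\infty$.

(ii) The number $S=\max_k\sup_{t\le T}\E|y_k(t)|$ is finite, and \eqref{eq:duh} gives $S\le\sqrt{2/\pi}\,\sigma+2\alpha\ell S$.

(iii) Put $a_e(t)=\E|\nabla_ey_t|$. If some $a_e$ is unbounded, the claim holds. Otherwise, average \eqref{eq:duh} over time. Since $J^j$ is integrable,
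\[
\frac1T\int_0^T\E y_j(t)\,\mathrm dt=\alpha\sum_e|\bar J_e^j|\,\frac1T\int_0^Ta_e(t)\,\mathrm dt+o(1).
\]
Now use Lemma~\ref{lem:fresh} and \eqref{eq:ell}.

The lower bound on $\alpha^*$ and the ``if'' part of the corollary follow from (ii). The upper bound and the ``only if'' part follow from (i).
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:design} rest on a representation of the delayed network as a mixture of Markov chains.

\begin{lemma}\label{lem:renew}
Let $\alpha\le1/2$ and $2d\le D\le1/(\ee\tau)$. Put $P=I-L/D$, $P_t=I-L_t/D$ and $\eta=\lambda_2/(2D)$.

(a) Each $P_t$ is symmetric and stochastic, with diagonal entries at least $1/4$. Moreover $P_t\le\frac32P$ entrywise, and $\|P_tM_n\|_2\le1-\eta$.

(b) For deterministic times $t_1,t_2,\dots$ with $t_{k+1}\le t_k-\tau$, put $q_0=\bm e_j$, $q_k=P_{t_k}q_{k-1}$ and
\[
X_k=\frac1D\sum_e\omega_e\,|\nabla_eq_{k-1}|\,|\nabla_e\phi_{t_k}| .
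\]
If $\E\sum_kX_k\le B$ for all such times and all admissible $\xi$, then $\D_j\le\sqrt{2/\pi}\,\sigma_j+\alpha B$.
\end{lemma}

\begin{proof}
(a) The weighted degrees of $L$ are at most $D/2$, and each weight changes by at most half its value. This gives the entrywise claims. Since $\frac12L\preceq L_t\preceq\frac32L$, the eigenvalues of $P_t$ on $\bm1^\perp$ lie in $[-\frac12,1-\eta]$. Also $\eta\le\frac12$.

(b) Put $f_t=P_tz_t+(P_t-P)\phi_t$. Then $\dot z_t=-Dz_{t-\tau}+Df_{t-\tau}$, so
\[
z_T=\int_0^\infty g(s)f_{T-s}\,\mathrm ds,\qquad g(s)=Dh(s-\tau,D).
\]
By Lemma~\ref{lem:nom}(b), $g$ is a probability density on $[\tau,\infty)$. Iterate this identity. The iteration terminates because signals vanish at negative times. It expresses $z_j(T)$ as the average of
\[
\sum_{k\ge1}\big\langle q_{k-1},(P_{t_k}-P)\phi_{t_k}\big\rangle
\]
over $t_k=T-S_1-\dots-S_k$, where the $S_k$ have density $g$ and are independent of each other and of $(w,\xi)$. The $k$th term has modulus at most $\alpha X_k$. By Fubini's theorem, $\E|z_j(T)|\le\alpha B$.
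\end{proof}

The vectors $q_k$ depend on the noise through $\xi$. The arguments below assume no independence between them and $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $D=2d$. For a probability vector $q$, let $H(q)=\sum_vq(v)\log(nq(v))\in[0,\log n]$, and put $q'=P_tq$. Use the inequality $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ and double stochasticity to get
\begin{align*}
H(q)-H(q')&\ge\sum_{v,v'}P_t(v,v')\big(\sqrt{q(v')}-\sqrt{q'(v)}\big)^2
\ge\sum_v\operatorname{Var}_{P_t(v,\cdot)}(\sqrt q)\\
&\ge\sum_{v,v'}P_t(v,v)P_t(v,v')\big(\sqrt{q(v)}-\sqrt{q(v')}\big)^2
\ge\frac1{4D}\sum_e\omega_e(\nabla_e\sqrt q)^2 .
\end{align*}
We also have $D^{-1}\sum_{e=(v,v')}\omega_e(\sqrt{q(v)}+\sqrt{q(v')})^2\le2d/D=1$. The Cauchy--Schwarz inequality now gives
\[
X_k\le2\big(H(q_{k-1})-H(q_k)\big)^{1/2}\max_e|\nabla_e\phi_{t_k}| .
\]
The maximum is over at most $n^2$ centered Gaussians, so its second moment is at most $C\varsigma^2\log n$.

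Divide the steps into blocks of length $k_0=\lceil\eta^{-1}\log n\rceil$. The entropy starts at $\log n$. After $i\ge1$ blocks, it is at most $n\|M_nq_{ik_0}\|_2^2\le n^{1-2i}$. Applying Cauchy--Schwarz within each block yields
\[
\E\sum_kX_k\le C\varsigma\sqrt{k_0\log n}\,\Big(\sqrt{\log n}+\sum_{i\ge1}n^{1/2-i}\Big)\le C\varsigma\eta^{-1/2}(\log n)^{3/2}.
\]
Lemma~\ref{lem:renew} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Lower bound.} Lemma~\ref{lem:fresh} gives $\D_j\ge\kappa/2$. Fix a stabilizing controller and put $v=-\alpha\kappa\dist(j,\cdot)$, so that $|\nabla_ev|\le\alpha\kappa$. Let $\xi(t)=0$ for $t<\tau$, and
\[
\xi_e(t)=-\frac{(\nabla_ev)\,\sgn(\nabla_ex_t)}{\E|\nabla_ex_t|}\qquad\text{for }t\ge\tau .
\]
This is admissible by Lemma~\ref{lem:fresh}. Put $\tilde x_t=\E x_t-v\bm1_{\{t\ge\tau\}}$. Then $\E m_t=\nabla\tilde x_t$ for all $t$.

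By linearity, $\tilde x$ solves the closed-loop equation with $b=0$ and $\xi=0$ for $t>\tau$. It vanishes before time $\tau$, and $\tilde x_\tau=-v$. The controller is time-invariant and stabilizing, so $M_n\tilde x_t\to0$. Hence $\E y_j(t)\to(M_nv)_j=\alpha\kappa r_j$.

\emph{Upper bound.} Choose a spanning tree of shortest paths from $j$ and a gain $\gamma>0$. On each tree edge, define
\[
U_e(t)=-\gamma\Big(m_e(t-\tau)+\int_{t-\tau}^tU_e(s)\,\mathrm ds\Big).
\]
Let $u_t$ be the unique zero-sum vector with $\nabla_eu_t=U_e(t)$ on the tree. The Volterra equation for $U_e$ has a locally integrable resolvent, so this is a linear controller. For $b=0$ and $\xi=0$, each tree edge satisfies $\nabla_e\dot x_t=-\gamma\nabla_ex_t$ for $t>\tau$. The controller is therefore stabilizing.

Fix a tree edge, and put $Y_t=\nabla_ex_t$, $B_t=b\nabla_ew_t$ and
\[
\hat Y_t=Y_{t-\tau}+\int_{t-\tau}^tU_e(s)\,\mathrm ds=Y_t-(B_t-B_{t-\tau}).
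\]
Then $\mathrm d\hat Y_t=-\gamma\big(\hat Y_t+\xi_e(t-\tau)Y_{t-\tau}\big)\mathrm dt+\mathrm dB_{t-\tau}$. Thus
\begin{equation}\label{eq:pred}
\hat Y_t=-\int_0^t\gamma\ee^{-\gamma(t-s)}\xi_e(s-\tau)Y_{s-\tau}\,\mathrm ds+\varepsilon_t,\qquad\E\varepsilon_t^2\le b^2/\gamma .
\end{equation}
The difference $Y_t-\hat Y_t$ is a centered Gaussian, independent of $\hat Y_t$, with variance at most $s_0^2=2b^2\tau$. Hence $S=\sup_{t\le T}(\E\hat Y_t^2)^{1/2}$ satisfies $S\le\alpha(S^2+s_0^2)^{1/2}+b/\sqrt\gamma$. It follows that
\[
S^2\le\frac{\alpha^2s_0^2}{1-\alpha^2}+o(1),
\]
where $o(1)\to0$ as $\gamma\to\infty$, uniformly in $T$ and $\xi$.

For a standard normal $Z$, the even function $a\mapsto\E|a+s_0Z|$ equals $\kappa$ at $0$ and has second derivative at most $\kappa/s_0^2$. Therefore
\[
\E|Y_t|\le\kappa\Big(1+\frac{S^2}{2s_0^2}\Big)\le\frac\kappa{1-\alpha^2}+o(1).
\]
Inserting this in \eqref{eq:pred} gives $\E|\hat Y_t|\le\alpha\kappa/(1-\alpha^2)+o(1)$.

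For $t\ge\tau$ we have $\hat Y_t=\nabla_e\hat y_t$ and $\hat y_j=\frac1n\sum_k(\hat y_j-\hat y_k)$. Summing along tree paths gives $\E|\hat y_j(t)|\le\alpha\kappa r_j/(1-\alpha^2)+o(1)$. Since $\E|\zeta_j(t)|\le\kappa/\sqrt2$, letting $\gamma\to\infty$ proves \eqref{eq:law}.

All tree paths have length at most $2\diam\mathcal G$. The same controller therefore serves every agent, with $2\diam\mathcal G$ in place of $r_j$. Together with $\max_jr_j\ge\frac12\diam\mathcal G$, this proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
At most $\Delta^R$ nodes lie at distance less than an integer $R$ from $j$. Hence $r_j\ge\frac12\max\{1,\lfloor\log_\Delta(n/2)\rfloor\}$, and Theorem~\ref{thm:limit} gives the lower bound.

\emph{Step 1: the network.} For every even $n\ge4$, there is a cubic graph with edge expansion bounded below by an absolute constant \cite{Bol}. For odd $n\ge5$, subdivide one edge of such a graph. For $n\le3$, take a path. Let $Q_0$ be the identity minus one sixth of the unweighted Laplacian. By Cheeger's inequality, $\|Q_0M_n\|_2\le\varrho$ for an absolute $\varrho\in(0,1)$. Put
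\[
m=\max\{1,\lfloor\log_4\Delta\rfloor\},\qquad Q=Q_0^m,\qquad D=\frac1{\ee\tau},\qquad L=\frac D2(I-Q).
\]
Each node has at most $4^m-1\le\Delta$ neighbors. Lemma~\ref{lem:renew} applies with $P=(I+Q)/2$ and $\eta\ge(1-\varrho)/4$. By Lemma~\ref{lem:nom}, $\sigma\le C\kappa$ and
\begin{equation}\label{eq:decay}
\|\Phi(s)M_n\|_2\le C\ee^{-c_1s/\tau}.
\end{equation}

\emph{Step 2: mixing.} We claim that, for some $k_1\le C(1+\log n/\log\Delta)$ and every realization,
\begin{equation}\label{eq:mix}
\|M_nq_k\|_1\le C\ee^{-c_1k}\qquad(k\ge k_1).
\end{equation}
Let $G_t$ have the off-diagonal entries of $P_t$ and the diagonal of $Q/2$. Then $0\le G_t\le Q$ entrywise, and the row sums of $G_t$ lie in $[\frac14,\frac34]$. The remainder $P_t-G_t$ is diagonal with entries in $[0,1]$.

Expand $q_k$ into $2^k$ terms according to this splitting. At each step, the chain uses $G_t$ with conditional probability at least $1/4$. By comparison with a binomial variable, the terms with fewer than $k/8$ factors $G_t$ have total mass at most $\ee^{-k/32}$.

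A term with $i\ge k/8$ such factors is entrywise at most $Q^i\bm e_j$, whose entries are at most $1/n+\varrho^{mi}$. This is at most $2/n$ once $k\ge k_0=\lceil8\log n/(m\log(1/\varrho))\rceil$. The sum $q'$ of these terms then satisfies $\sqrt n\|q'\|_2\le2^{k+1}$.

Choose an absolute integer $a$ with $2(1-\eta)^a\le\ee^{-1}$. After $ak$ further steps, the image of $M_nq'$ has $\ell_1$ norm at most $2\ee^{-k}$. Thus $\|M_nq_{(a+1)k}\|_1\le4\ee^{-k/32}$ for $k\ge k_0$. Since $\|M_nq_k\|_1$ is nonincreasing, \eqref{eq:mix} holds with $k_1=(a+1)k_0$.

\emph{Step 3: the first $k_1$ steps.} Put $\psi_k(v)=\sum_{v'}P(v,v')|\phi_v(t_k)-\phi_{v'}(t_k)|$. Then
\begin{equation}\label{eq:psi}
X_k\le\langle q_{k-1},\psi_k\rangle\qquad\text{and}\qquad X_k\le\langle|M_nq_{k-1}|,\psi_k\rangle .
\end{equation}
For a path $(v_0,\dots,v_{k_1-1})$ starting at $j$, let $S=\sum_{k\le k_1}\psi_k(v_{k-1})$. The path law with transitions $P_{t_k}$ is at most $(3/2)^{k_1}$ times the path law with transitions $P$, and the latter is deterministic. By \eqref{eq:psi} and Jensen's inequality,
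\[
\exp\Big(\frac1\kappa\,\E\sum_{k\le k_1}X_k\Big)\le(3/2)^{k_1}\max_{\text{paths}}\E\,\ee^{S/\kappa}.
\]
For a fixed path, $S$ is a deterministic convex combination of sums $\sum_k|Z_k|$, where $Z_k$ is a difference of two coordinates of $\phi_{t_k}$. The times are $\tau$-separated, so \eqref{eq:decay} gives $|\E Z_kZ_l|\le C\kappa^2\ee^{-c_1|k-l|}$. Each of the $2^{k_1}$ centered Gaussian sums $\sum_k\pm Z_k$ therefore has variance at most $Ck_1\kappa^2$. It follows that $\E\,\ee^{S/\kappa}\le\ee^{Ck_1}$, and so $\E\sum_{k\le k_1}X_k\le C\kappa k_1$.

\emph{Step 4: the remaining steps.} Let $k>k_1$. By \eqref{eq:mix}, the vector $|M_nq_{k-1}|$ has mass at most $C\ee^{-c_1k}$. It is also entrywise at most $(3/2)^k(P^{k-1}\bm e_j+\bm1/n)$, which is deterministic. For $p>1$, \eqref{eq:psi} and H\"older's inequality give
\[
\E X_k\le(C\ee^{-c_1k})^{1-1/p}(3/2)^{k/p}\Big(2\max_v\E\psi_k(v)^p\Big)^{1/p}.
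\]
The last factor is at most $C\sqrt p\,\kappa$. For a sufficiently large absolute $p$, these bounds sum to at most $C\kappa$. Lemma~\ref{lem:renew} now gives $\D\le C\kappa(1+\alpha k_1)\le C\D^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
All edges have the same nominal variance, and the total weight is $nd/2$. Hence
\begin{equation}\label{eq:trace}
\tfrac12nd\,\varsigma^2=\operatorname{tr}(L\Sigma)\le Cnb^2 .
\end{equation}
Theorem~\ref{thm:upper} gives the upper bound.

Let $f$ be a standard Gaussian vector in the eigenspace of $\lambda_2$, and let $m$ be the dimension of that space. Edge transitivity gives $\E\|W\nabla f\|_1=\sqrt{2/\pi}\,(m\lambda_2nd/2)^{1/2}$, while $\E\|f\|_1\le\sqrt{2/\pi}\,(nm)^{1/2}$. By \eqref{eq:ell},
\[
\|W\nabla f\|_1=\lambda_2\|W\nabla L^\dagger f\|_1\le\lambda_2\ell\|f\|_1 .
\]
Thus $\ell\ge(d/(2\lambda_2))^{1/2}$, and Theorem~\ref{thm:flow}(i) gives the lower bound.
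\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Rescale time so that $\omega=1$, and take $j=0$ and $J=J^0$. Constants may depend on $\nu$ and $\tau$. Lemma~\ref{lem:fresh} and the argument for \eqref{eq:trace} give $\varsigma\asymp\kappa$. Let $|v|$ be the Euclidean distance from $v$ to $0$ on the torus, and put $\rho(s,v)=1+|v|+\sqrt s$. We locate each edge at its first endpoint.

\emph{Step 1: kernel bounds.} We show that spatial differences of order $m=1,2$ satisfy
\begin{equation}\label{eq:kernel}
|\nabla^m(\Phi(s)\bm e_0)(v)|\le C\rho^{-\nu-m}\ee^{-c_1\rho^2/N^2}.
\end{equation}
For $\lambda\in[0,4\nu]$ and $\delta\in\mathbb C$,
\[
h(s,\lambda+\delta)=h(s,\lambda)-\delta\int_0^sh(s-s',\lambda)\,h(s'-\tau,\lambda+\delta)\,\mathrm ds' .
\]
Lemma~\ref{lem:nom}(b) and Gronwall's inequality give $|h(s,\lambda+\delta)|\le C\ee^{(-c_1\lambda+C|\delta|)s}$.

On $\mathbb Z^\nu$, the kernel is
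\[
(2\pi)^{-\nu}\int_{[-\pi,\pi]^\nu}h(s,\lambda(k))\,\ee^{\ii k\cdot v}\,\mathrm dk,\qquad\lambda(k)=\sum_{\mu=1}^\nu(2-2\cos k_\mu).
\]
The integrand is entire and periodic. Shift $k$ to $k+\ii a$, where $a$ points along $v$ and $|a|=(1+s)^{-1/2}$. Since $|\lambda(k+\ii a)-\lambda(k)|\le C(|k||a|+|a|^2)$, we have $|h(s,\lambda(k+\ii a))|\le C\ee^{-c_1|k|^2s}$. Each difference contributes a factor at most $C(|k|+|a|)$. The $m$th differences on $\mathbb Z^\nu$ are thus bounded by
\[
C(1+s)^{-(\nu+m)/2}\ee^{-|v|/\sqrt{1+s}} .
\]
For $s\le N^2$, summing over translates by $N\mathbb Z^\nu$ proves \eqref{eq:kernel}. For $s>N^2$, use the Fourier series on the torus. It gives the bound $CN^{-\nu}\sum_{k\ne0}|k|^m\ee^{-c_1|k|^2s}\le CN^{-\nu-m}\ee^{-c_1s/N^2}$, which also implies \eqref{eq:kernel}.

\emph{Step 2: a weighted estimate.} For functions on $[0,\infty)\times\mathcal E$, define
\[
(\mathcal TF)(s)=\int_0^\infty\nabla\Phi(s')\nabla^\top F(s+\tau+s')\,\mathrm ds',\qquad
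\|F\|_*^2=\int_0^\infty\sum_e\rho^{-\nu-3/2}F_e(s)^2\,\mathrm ds .
\]
Diagonalizing $L$ shows that the unweighted $L^2$ norm of $\mathcal T$ is at most $\max_k\lambda_k\int|h(s,\lambda_k)|\,\mathrm ds\le C$, where $k\ge2$.

Let $\Omega_i=\{2^i\le\rho<2^{i+1}\}$. Its measure is at most $C4^i\min\{2^i,N\}^\nu$. If $|i-l|\ge2$, then \eqref{eq:kernel} bounds the kernel of $\mathcal T$ on $\Omega_i\times\Omega_l$ by $C2^{-(\nu+2)\max\{i,l\}}$. Use the Hilbert--Schmidt norm in that case and the $L^2$ bound otherwise. This gives
\[
\|\bm1_{\Omega_i}\mathcal T\bm1_{\Omega_l}\|\le C2^{-|i-l|(\nu+2)/2}.
\]
With the weight included, the bound becomes $C2^{-|i-l|/4}$, which is summable. Hence $\|\mathcal TF\|_*\le C\|F\|_*$.

Summing over the sets $\Omega_i$ and using \eqref{eq:kernel} also gives
\begin{equation}\label{eq:sums}
\int_0^\infty\sum_e\rho^{-\nu-3/2}\,\mathrm ds\le CN^{1/2},\qquad
\int_0^\infty\sum_e\rho^{\nu+3/2}J_e(s)^2\,\mathrm ds\le CN^{3/2}.
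\end{equation}
By Cauchy--Schwarz, $\ell\le CN$. By \eqref{eq:ell}, $\ell\ge c_1N$.

\emph{Step 3: conclusion.} Fix $T$, and let $F(s)$, $G(s)$ and $\Xi(s)$ be the values of $\nabla\phi$, $\nabla z$ and $\Xi$ at time $T-\tau-s$. The functions $F$ and $G$ are bounded and have bounded support in $s$. By \eqref{eq:duh}, $G=-\mathcal T\Xi(F+G)$. For $\alpha\le\alpha_0$, Step 2 gives $\|G\|_*\le C\alpha\|F\|_*$ for every realization.

With the inner product taken over time and edges,
\[
y_j(T)=\phi_j(T)-\langle J,\Xi F\rangle-\langle J,\Xi G\rangle .
\]
By \eqref{eq:sums}, $\E\|F\|_*^2\le C\varsigma^2N^{1/2}$, and so $\E|\langle J,\Xi G\rangle|\le C\alpha^2\varsigma N$. The modulus of the middle term is maximized by the admissible choice $\Xi_{ee}(s)=\alpha\sgn(J_e(s)F_e(s))$. Therefore
\[
\sup_\xi\E|\langle J,\Xi F\rangle|=\alpha\int_0^\infty\sum_e|J_e(s)|\,\E|F_e(s)|\,\mathrm ds\ \longrightarrow\ \sqrt{2/\pi}\,\alpha\varsigma\ell
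\]
as $T\to\infty$. This proves the estimate for $\D$. Its order follows from this estimate and Theorem~\ref{thm:flow}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
(i) The matrix $P=I-2\tau L$ is symmetric and stochastic. Write
\[
h\big(s,(1-\chi)/(2\tau)\big)=\sum_{0\le k\le s/\tau}a_k(s)\chi^k,\qquad\text{so that}\qquad\Phi(s)=\sum_ka_k(s)P^k .
\]
If $|\chi|=1$ and $\chi\ne1$, then $\lambda=(1-\chi)/(2\tau)$ satisfies $\operatorname{Re}(1/\lambda)=\tau$. For $s>\tau$ we have $h(s)=-\dot h(s)/\lambda+\int_{s-\tau}^s\dot h$. Hence
\[
\frac{\mathrm d}{\mathrm ds}|h|^2=-2\tau|\dot h(s)|^2+2\operatorname{Re}\Big(\overline{\dot h(s)}\int_{s-\tau}^s\dot h\Big)\le-\tau|\dot h(s)|^2+\int_{s-\tau}^s|\dot h|^2 .
\]
Integrate from $\tau$ and use $\dot h=0$ on $(0,\tau)$ to get $|h|\le1$. Parseval's identity gives $\sum_ka_k(s)^2\le1$, so $\|\Phi(s)\bm e_j\|_1\le\sqrt{1+s/\tau}$.

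Since $\lambda_n\tau\le1$, Lemma~\ref{lem:nom}(b) applies with absolute constants, and
\[
\|J^j(s)\|_1\le d\,\|M_n\Phi(s)\bm e_j\|_1\le\frac C\tau\min\big\{\sqrt{1+s/\tau},\ \sqrt n\,\ee^{-c_1\lambda_2s}\big\}.
\]
Integrate, using the first bound up to $s=\log n/(c_1\lambda_2)$ and the second afterwards.

(ii) Put $d=\theta/\tau$. Since $2d\tau>1$, some $\vartheta>0$ satisfies $\vartheta<2d\sin(\vartheta\tau)$. Let $\lambda=-\ii\vartheta\ee^{\ii\vartheta\tau}$ and $\chi=1-\lambda/d$. Then
\[
d^2|\chi|^2=d^2-2d\vartheta\sin(\vartheta\tau)+\vartheta^2<d^2 .
\]
Fix $\varrho\in(|\chi|,1)$. Choose $\Delta$ such that $\Delta-1$ is a prime congruent to $1$ modulo $4$, and so large that
\[
\frac{2\sqrt{\Delta-1}}\Delta\le\epsilon,\qquad\frac{\Delta|\chi|+1/\varrho}{\Delta-1}\le\varrho .
\]
By \cite{LPS}, there are arbitrarily large connected, nonbipartite, $\Delta$-regular graphs with girth at least $\frac23\log_{\Delta-1}n$ and all nontrivial adjacency eigenvalues of modulus at most $2\sqrt{\Delta-1}$. Give each edge the weight $d/\Delta$. The spectral claim follows.

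By stability, $L-\lambda I$ is invertible, and
\[
\int_0^\infty\ee^{-\ii\vartheta s}\Phi(s)M_n\,\mathrm ds=\ee^{\ii\vartheta\tau}(L-\lambda I)^{-1}M_n .
\]
Thus $v=(L-\lambda I)^{-1}\bm e_j$ satisfies $\|W\nabla v\|_1\le\ell_j$. Since $\lambda v=Lv-\bm e_j$,
\begin{equation}\label{eq:res}
\vartheta\|v\|_1\le2\ell_j+1\le4\ell_j .
\end{equation}

Define $f_0=1$, $f_1=\chi$ and $(\Delta-1)f_{k+1}=\Delta\chi f_k-f_{k-1}$. By induction, $|f_k|\le\varrho^k$. For large $n$, there is an integer $R\ge c_1\log n$ such that the ball of radius $R$ about $j$ is a tree. Let the vector $f$ take the value $f_k$ at distance $k\le R$ from $j$, and $0$ elsewhere. Then $(L-\lambda I)f$ vanishes at distance less than $R$ and has modulus at most $2d\varrho^{R-1}$ elsewhere. Consequently
\[
1=\bm e_j^\top f=v^\top(L-\lambda I)f\le2d\varrho^{R-1}\|v\|_1 .
\]
Together with \eqref{eq:res}, this gives $\ell_j\ge\vartheta\varrho^{1-R}/(8d)\ge c_1n^\beta$.
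\end{proof}

\end{document}
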